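# POLYNOMIAL FACTORS WITHOUT POLYNOMIAL ENTROPY

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a countable class of functions with values in $[0,1]$, and let $D$ be the integral, over all scales, of its combinatorial (fat-shattering) dimension. If $D<\infty$, we prove that for $\eta>0$ and $M\ge1$,

$$P\Big(\sup_{f\in\mathcal F}\Big|\sum_{i\le n}f(X_i)-nEf\Big|\ge M\sqrt n\Big)\le KM^{2D-1+\eta}e^{-2M^2},$$

where $K$ depends only on $\eta$ and on the dimension as a function of the scale. Over all classes whose dimension obeys a given bound, the exponent $2D-1$ is optimal, and no power suffices if the bound is not integrable. For uniform entropy $O(\varepsilon^{-p})$, $0<p<2$, we find the worst-case order of the logarithm of the factor in front of $e^{-2M^2}$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with common law $P$ on a space $\Omega$. All classes in this paper are countable and consist of measurable functions with values in $[0,1]$. We write

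$$S(f)=\sum_{i\le n}f(X_i)-nEf,\qquad \tau_{\mathcal F}(M)=P\Big(\sup_{f\in\mathcal F}|S(f)|\ge M\sqrt n\Big),$$

and $\tau^+_{\mathcal F}(M)$ for the same probability without absolute values.

For a single function, Hoeffding's inequality gives the bound $2e^{-2M^2}$. Improving on Alexander [2] and Massart [11], Talagrand [15] showed that for small classes the supremum costs only a power of $M$. Let $N(\mathcal F,d_Q,\varepsilon)$ be the covering number of $\mathcal F$ in $L^2(Q)$. If it is at most $(V/\varepsilon)^u$ for all finitely supported probabilities $Q$, where $V,u\ge 1$, then

$$\tau_{\mathcal F}(M)\le K(V,u)M^ue^{-2M^2}.\tag{1.1}$$

For a class of sets of VC dimension $d$, his results and Haussler's [8] give the power $M^{2d-1}$.

In these proofs the power arises from counting pieces of diameter about $1/M$, so it appears to be tied to polynomial covering numbers. The known bounds for larger classes are indeed much weaker. Suppose that $0<p<2$ and that, for all finitely supported $Q$ and $0<\varepsilon\le1$,

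$$\log N(\mathcal F,d_Q,\varepsilon)\le A\varepsilon^{-p}.\tag{1.2}$$

Massart's bound ([11]; see [17], Theorem 2.14.10) then has a factor $\exp(CM^U)$, for any $U>p(6-p)/(2+p)$. The bounded differences inequality gives $\exp(CM)$. Balancing $\varepsilon^{-p}$ against $M^2\varepsilon^2$, as the partitioning method does, leads one to expect $\exp(CM^{2p/(2+p)})$.

We ask whether polynomial entropy is really what makes the factor polynomial and, if not, what the power of $M$ measures.

A finite set $I\subset\Omega$ is *$\varepsilon$-shattered* by $\mathcal F$ if there is a function $s$ on $I$ such that, for each $J\subset I$, some $f\in\mathcal F$ satisfies $f\ge s+\varepsilon$ on $J$ and $f\le s$ on $I\setminus J$. The *combinatorial dimension* $v(\mathcal F,\varepsilon)$ is the largest cardinality of such a set [3, 13]. A *profile* is a nonincreasing, left-continuous function $v:(0,1]\to\{0,1,2,\dots\}$. We say that $\mathcal F$ *has profile* $v$ if $v(\mathcal F,\varepsilon)\le v(\varepsilon)$ for all $\varepsilon$, and we set

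$$D=D(v)=\int_0^1v(\varepsilon)\,d\varepsilon .$$

Left continuity is only a normalization, since passing to left limits does not change the integral.

**THEOREM 1.1.** *Let $v$ be a profile.*

(a) *If $D<\infty$, then for each $\eta>0$, each class $\mathcal F$ of profile $v$, and all $P$, $n$ and $M\ge1$,*

$$\tau_{\mathcal F}(M)\le K(v,\eta)\,M^{2D-1+\eta}e^{-2M^2}.$$

(b) *Whether or not $D$ is finite, there are a class $\mathcal F$ of profile $v$ and a probability $P$ such that, for each $d<D$ and all large $M$,*

$$\liminf_{n\to\infty}\tau_{\mathcal F}(M)\ge M^{2d-1}e^{-2M^2}.$$

COMMENTS.

1. A bound on the dimension thus guarantees a polynomial factor exactly when it is integrable. For comparison, the square root of the dimension being integrable suffices for the uniform central limit theorem [13].
2. For sets, $D$ is the VC dimension, and we recover Talagrand's exponent up to $\eta$. For functions of pseudodimension $d$, (1.1) and [8] give $M^{2d}$, while $D\le d$. The power of $M$ lost in [15] in passing from sets to functions is therefore regained, up to $\eta$.
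3. We do not know whether $\eta$ can be removed, and we give no explicit value for $K(v,\eta)$. Part (b) concerns the worst class of a given profile. A particular class may do better.

Under (1.2), the factor remains polynomial for all $p<1$, although the covering numbers may be exponentially large. Set

$$\varphi_p(M)=\log M\ \ (p<1),\qquad \varphi_1(M)=(\log M)^2,\qquad \varphi_p(M)=M^{2-2/p}\ \ (p>1).$$

**THEOREM 1.2.** *Let $0<p<2$.*

(a) *Under (1.2), for all $P$, $n$ and $M\ge2$,*

$$\tau_{\mathcal F}(M)\le\exp\big(-2M^2+K(A,p)\varphi_p(M)\big).$$

(b) *There are $c(p)>0$ and a class satisfying (1.2), for some $A=A(p)$, such that for each large $M$ some probability $P$ gives*

$$\liminf_{n\to\infty}\tau_{\mathcal F}(M)\ge\exp\big(-2M^2+c(p)\varphi_p(M)\big).$$

COMMENT. We have $2-2/p<2p/(2+p)$ for all $p<2$. If (1.2) is replaced by the same bound on the bracketing entropy in $L^2(P)$, the exponent $2p/(2+p)$ does occur (Section 7). Uniform entropy and bracketing give the same result in [15], but they differ here.

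The combinatorial dimension has been used extensively to bound entropy and expected suprema [3, 12, 13], and recently to find the accuracy of uniform convergence from a single scale [1, 5]. To our knowledge, it has not been related to the factor in front of $e^{-2M^2}$.

We now describe the method. Only functions of variance close to $1/4$ matter, and a function bounded by 0 and 1 with such a variance is nearly an indicator. Moving an indicator by $\varepsilon$ on a small set changes the variance by an amount proportional to $\varepsilon$, rather than $\varepsilon^2$. This is why the dimension at scale $\varepsilon$ enters with weight $d\varepsilon$. Section 2 adapts the entropy bound of Mendelson and Vershynin [12] to nearly Boolean functions, and Section 3 deduces bounds for expected suprema. Section 4 follows the plan of [15], with an exponential change of measure in place of conditioning, and proves Theorem 1.2(a). The exact exponent needs a Sauer–Shelah lemma that loses nothing in the scale; this is Section 5. Theorem 1.1(a) is proved in Section 6, and the lower bounds in Section 7.

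The letters $K$ and $c$ denote positive universal constants, which may change from line to line unless they carry a subscript. We write $\langle x\rangle=\min(1,\max(0,x))$ and

$$\delta(f)=Ef(1-f).$$

## 2. Entropy of nearly Boolean classes

We begin with two remarks, used below without further mention.

First, suppose that for each $x$ the map $\psi_x:[0,1]\to[0,1]$ is monotone and $L$-Lipschitz, $L\ge1$. If $\mathcal F$ has profile $v$, the functions $x\mapsto\psi_x(f(x))$ form a class of profile $v(\cdot/L)$. Indeed, among the finitely many functions that witness an $\varepsilon$-shattering, the two groups of values of $f$ at each point are at least $\varepsilon/L$ apart.

Second, a shattered list of points has no repetitions, even if each entry is given its own level. One point cannot be high for the first of two levels and low for the second, and also the reverse.

Say that a random variable $\xi$ has a *gap* $\zeta$ if, for some $s$, the numbers $P(\xi\le s)$ and $P(\xi\ge s+\zeta)$ are positive and the sum of their square roots is at least 1.

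**LEMMA 2.1.** *If $0\le\xi\le1$, $0<\zeta\le1/2$ and $\xi$ has no gap $\zeta$, then $\operatorname{Var}\xi\le48\zeta^2P(0<\xi<1)$.*

PROOF. Let $m$ be a median. Since $\sqrt{1-\beta}+\sqrt{\beta/2}\ge1$ for $\beta\le1/2$, we have

$$P(\xi\ge s+\zeta)\le\tfrac12P(\xi>s)\qquad(s\ge m),\tag{2.1}$$

and the symmetric inequality holds below $m$. Hence $E(\xi-m)_+^2\le12\zeta^2P(\xi>m)$.

We claim that $P(\xi>m)\le2P(0<\xi<1)$. This is trivial if $m=1$, and follows from (2.1) with $s=m$ if $m\le1-\zeta$. In the remaining case, the symmetric inequality gives $P(m-\zeta<\xi\le m)\ge1/4$, and this interval lies in $(0,1)$. The same argument applied to $1-\xi$ bounds $E(m-\xi)_+^2$. □

For $\alpha=1$ the next result is the theorem of [12]. We follow that proof, with Lemma 2.1 as the only new ingredient.

**PROPOSITION 2.2.** *Let $0<\alpha,\theta\le1$ and let $\mu$ be a probability. Suppose that $\mathcal A$ has profile $v$, that $\mu(0<h<1)\le\alpha$ for $h\in\mathcal A$, and that distinct elements of $\mathcal A$ are at least $\theta\sqrt\alpha$ apart in $L^2(\mu)$. Then*

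$$\log|\mathcal A|\le Kv(\theta/60)\log\frac e{\theta\alpha}.$$

PROOF. We may assume that $2\le|\mathcal A|<\infty$.

*Step 1.* By Chernoff's bounds for a sample from $\mu$, there are points $x_1,\dots,x_N$, with $N\le K\log|\mathcal A|/(\theta^2\alpha)$, such that for all distinct $h,h'\in\mathcal A$,

$$\sum_i(h-h')^2(x_i)\ge N\theta^2\alpha/2,\qquad|\{i:0<h(x_i)<1\}|\le2N\alpha .$$

Let $h$ be uniform on a subset $\mathcal B\subset\mathcal A$ with $|\mathcal B|\ge2$. Then

$$\sum_i\operatorname{Var}h(x_i)\ge N\theta^2\alpha/8,\qquad \sum_iP(0<h(x_i)<1)\le2N\alpha .$$

By Lemma 2.1, some $h(x_i)$ has a gap $\theta/30$. Set $\zeta=\theta/60$. For some integer $j$, the sets $\mathcal B_-=\{h:h(x_i)\le j\zeta\}$ and $\mathcal B_+=\{h:h(x_i)\ge(j+1)\zeta\}$ are therefore nonempty, and $|\mathcal B_-|^{1/2}+|\mathcal B_+|^{1/2}\ge|\mathcal B|^{1/2}$.

*Step 2.* Let $t(\mathcal B)$ count the pairs $(I,s)$, where $I\subset\{1,\dots,N\}$ and $s:I\to\zeta\mathbb Z$, such that $\mathcal B$ $\zeta$-shatters $(x_l)_{l\in I}$ at the levels $s$. The empty pair is included. A pair shattered by both $\mathcal B_-$ and $\mathcal B_+$ cannot involve $i$. Adjoining $i$ with level $j\zeta$ produces a pair shattered by $\mathcal B$, but by neither $\mathcal B_-$ nor $\mathcal B_+$. Thus $t(\mathcal B)\ge t(\mathcal B_-)+t(\mathcal B_+)$, and by induction $t(\mathcal A)\ge|\mathcal A|^{1/2}$.

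*Step 3.* It follows that $d=v(\zeta)\ge1$ and

$$|\mathcal A|^{1/2}\le\sum_{k\le d}\frac{(N/\zeta)^k}{k!}\le\Big(e+\frac{eN}{\zeta d}\Big)^d .$$

So $y=d^{-1}\log|\mathcal A|$ satisfies $y\le2\log(e+Ky/(\theta^3\alpha))$, which gives the result. □

**COROLLARY 2.3.** *If in Proposition 2.2 the elements are instead more than $\theta\alpha$ apart in $L^1(\mu)$, then $|\mathcal A|\le(e/\alpha)^{K(v,\theta)}$.*

PROOF. Outside a set of measure $2\alpha$ we have $|h-h'|=(h-h')^2$. Hence $\|h-h'\|_1\le\|h-h'\|_2^2+\sqrt{2\alpha}\,\|h-h'\|_2$, and $\|h-h'\|_2\ge\theta\sqrt\alpha/3$. □

**COROLLARY 2.4.** *Let $0<a\le1$ and $\delta>0$. Suppose that $\mathcal F$ has profile $v$ and that $\delta(f)\le\delta$ on $\mathcal F$. Then $\mathcal F$ splits into at most $\exp\big(K(a)v(a/4000)\log(e+1/\delta)\big)$ pieces, on each of which*

$$E(f-f')^2\le a\delta,\qquad E|f-f'|\le3\delta .$$

PROOF. Set $\gamma=a/32$ and $h=\langle(f-\gamma)/(1-2\gamma)\rangle$. Then $P(0<h<1)\le2\delta/\gamma$. Also $|f-h|\le\min(\gamma,f,1-f)$, so $E(f-h)^2\le2\gamma\delta$. Apply Proposition 2.2 to a maximal separated family of the functions $h$, with $\theta=\gamma$ and $\alpha=\min(1,2\delta/\gamma)$. The resulting pieces of $\mathcal F$ have diameter at most $4\sqrt{2\gamma\delta}$ in $L^2$. For the last assertion, use

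$$|f-f'|\le f+f'-2ff'=(f-f')^2+f(1-f)+f'(1-f').\qquad\square$$

## 3. Expected suprema

To a profile $v$ we attach the functions

$$v^*(\varepsilon)=\Big(\int_0^1\sqrt{(1+v(\varepsilon\theta))\log(e/\theta)}\,d\theta\Big)^2,\qquad \Gamma(M)=\int_0^1v^*(\varepsilon)\log\Big(1+\frac M{\sqrt{v^*(\varepsilon)}}\Big)d\varepsilon .$$

We always assume that $v^*$ is finite. It is nonincreasing and at least $1+v$. The map $u\mapsto u\log(1+M/\sqrt u)$ increases. By Minkowski's inequality,

$$\Big(\int_0^1v^*\Big)^{1/2}\le\int_0^1\sqrt{(1+D/\theta)\log(e/\theta)}\,d\theta\le K\sqrt{1+D}.$$

Consequently

$$\log(1+M)\le\Gamma(M)\le K(1+D)\log(1+M).\tag{3.1}$$

Let $(\sigma_i)$ be independent random signs. Averages with a linear penalty, as in the next lemma, were studied for classes of sets in [18].

**LEMMA 3.1.** *If $\mathcal G$ has profile $v$, then for $0<\kappa\le1$ and all points $x_1,\dots,x_n$,*

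$$E\sup_{g\in\mathcal G}\Big(\Big|\sum_i\sigma_ig(x_i)\Big|-\kappa\sum_ig(x_i)\Big)\le\frac K\kappa\Gamma(\kappa\sqrt n).$$

PROOF. Set $g_k=\langle2^kg-1\rangle$. Then $g=\sum_{k\ge1}2^{-k}g_k$ and $\sum_{k\ge1}2^{-k}1_{\{g_k>0\}}\le2g$. Fix $k$, and set $u=v^*(2^{-k})$ and $n(g)=|\{i:g_k(x_i)>0\}|$. It suffices to prove that

$$E\sup_g\Big(\Big|\sum_i\sigma_ig_k(x_i)\Big|-\frac\kappa2n(g)\Big)\le\frac K\kappa u\log\Big(1+\frac{\kappa\sqrt n}{\sqrt u}\Big).\tag{3.2}$$

Indeed, we then multiply by $2^{-k}$, sum, and compare the sum with the integral defining $\Gamma$.

Let $R_s$ be the supremum of $|\sum_i\sigma_ig_k(x_i)|$ over the $g$ with $n(g)\le s$, or 0 if there is none. The $g_k$ have profile $v(2^{-k}\cdot)$. Dudley's entropy bound, with Proposition 2.2 for the uniform measure on the $x_i$ and $\alpha=\min(1,s/n)$, yields

$$ER_s\le K\sqrt{su\log(e+n/s)}.\tag{3.3}$$

If $u>\kappa^2n$, the case $s=n$ proves (3.2).

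Otherwise set $s_0=K_0\kappa^{-2}u\log(e+\kappa^2n/u)$. If $K_0$ is large, (3.3) gives $ER_s\le\kappa s/8$ for $s\ge s_0$. The concentration inequality for Rademacher processes ([10], Chapter 4) gives $P(R_s\ge ER_s+y)\le K\exp(-y^2/Ks)$. Grouping the $g$ according to the size of $n(g)$, we bound the left side of (3.2) by

$$ER_{s_0}+\sum_{s=2^ls_0,\ l\ge1}E\Big(R_s-\frac{\kappa s}4\Big)_+\le\frac{\kappa s_0}8+K\sum_{s=2^ls_0,\ l\ge1}\sqrt s\,e^{-\kappa^2s/K}\le K\kappa s_0 .$$

This proves (3.2). □

**COROLLARY 3.2.** *If $\mathcal G$ has profile $v$ and $Eg\le\rho$ on $\mathcal G$, then for $0<\kappa\le1/4$,*

$$H:=E\sup_{g\in\mathcal G}|S(g)|\le4\kappa n\rho+\frac K\kappa\Gamma(\kappa\sqrt n).$$

PROOF. Symmetrization and Lemma 3.1 give $H\le2\kappa(n\rho+H)+K\Gamma(\kappa\sqrt n)/\kappa$. □

## 4. Basic inequality

Since $\tau^+_{\mathcal F}(M)=0$ for $M>\sqrt n$, we assume in the proofs of this section that $1\le M\le\sqrt n$. Set

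$$\lambda=4M/\sqrt n\le4,\qquad\Lambda(f)=\log Ee^{\lambda(f-Ef)}.$$

Thus $\lambda M\sqrt n=4M^2$ and $n\lambda^2=16M^2$. Let $Q_f$ be the probability with density proportional to $e^{\lambda f}$ with respect to $P$. This density lies between $e^{-\lambda}$ and $e^\lambda$.

**LEMMA 4.1.** *For $0\le f\le1$ we have*

$$n\Lambda(f)\le2M^2-c_0M^2(\delta(f)+\lambda^2),\tag{4.1}$$

$$P(S(f)\ge M\sqrt n)\le KM^{-1}e^{-2M^2}.\tag{4.2}$$

PROOF. Let $m=Ef$; we may assume $0<m<1$. Set $b(s)=\log(1-m+me^s)-sm$. The inequality $e^{\lambda f}\le1-f+fe^\lambda-\frac12\lambda^2f(1-f)$ gives $\Lambda(f)\le b(\lambda)-c\lambda^2\delta(f)$. Moreover

$$b(\lambda)=\int_0^\lambda(\lambda-s)b''(s)\,ds,\qquad 4b''(s)=1-\tanh^2\frac{s+s_0}2,$$

for some $s_0$. On at least half of $[0,\lambda/2]$ we have $|s+s_0|\ge\lambda/8$. Hence $b(\lambda)\le\lambda^2/8-c\lambda^4$, and (4.1) follows.

Inequality (4.2) is known [16]; here is a short proof. If the variance of $f$ under $Q_f$ is at most $e^{-4}/8$, its variance under each intermediate tilt is at most $1/8$. Then $n\Lambda(f)\le M^2$, and the probability is at most $e^{-3M^2}$. Otherwise the Berry–Esseen theorem shows that, under $Q_f$, the sum $S(f)$ falls in any interval of length $1/\lambda$ with probability at most $K/M$. Changing measure, we bound the probability by $e^{n\Lambda(f)-4M^2}\sum_{k\ge0}e^{-k}K/M$. □

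**LEMMA 4.2.** *Let $\mathcal G$ have profile $v$, let $f_0\in\mathcal G$, and suppose that $E(f-f_0)^2\le r^2$ and $E|f-f_0|\le\rho$ on $\mathcal G$. Set $Q=Q_{f_0}$ and*

$$W=\sup_{f\in\mathcal G}\sum_{i\le n}\big((f-f_0)(X_i)-E_Q(f-f_0)\big).$$

*For $b\ge1$ and $0<a\le1/(4\lambda)$, when the $X_i$ have law $Q$,*

$$\log E_Qe^{b\lambda W}\le K(b)\big(M^2r^2+aM^2\rho+a^{-1}\Gamma(4aM)\big).$$

PROOF. Apply Corollary 3.2 under $Q$, with $\kappa=a\lambda$, to the classes of the $(f-f_0)_+$ and of the $(f_0-f)_+$. This gives $\lambda E_QW\le K(aM^2\rho+a^{-1}\Gamma(4aM))$.

Bousquet's inequality [7] states that the supremum $Z$ of an empirical process over centered functions bounded by 1, with variances at most $s^2$, satisfies

$$\log Ee^{t(Z-EZ)}\le(ns^2+2EZ)(e^t-1-t)\qquad(t\ge0).$$

We use it with $Z=W/2$, $s^2=e^4r^2$ and $t=2b\lambda\le8b$. □

**THEOREM 4.3.** *Let $\delta\ge0$. If $\mathcal F$ has profile $v$ and $\delta(f)\ge\delta$ on $\mathcal F$, then for $M\ge1$,*

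$$\tau^+_{\mathcal F}(M)\le\exp\big(-2M^2-c_1M^2\delta+K\Gamma(M)\big).\tag{4.3}$$

*In particular, if $D<\infty$ and $M\ge2$,*

$$\tau^+_{\mathcal F}(M)\le M^{K_1(1+D)}\exp(-2M^2-c_1M^2\delta).\tag{4.4}$$

PROOF. Write $\Gamma=\Gamma(M)$ and $\delta_l=2^l\Gamma/M^2$. Let $\mathcal F_0$ consist of the $f$ with $\delta(f)\le\delta_0$, and for $l\ge1$ let $\mathcal F_l$ consist of those with $\delta_l/2<\delta(f)\le\delta_l$. Split each $\mathcal F_l$ by Corollary 2.4, using a universal constant $a\le1/16$ chosen below.

Consider a piece $\mathcal G$ of $\mathcal F_l$. Take $f_0\in\mathcal G$ and $Q=Q_{f_0}$. By Jensen's inequality,

$$\Lambda(f)-\Lambda(f_0)\ge\lambda\big(E_Q(f-f_0)-E(f-f_0)\big).$$

Therefore

$$E\exp\Big(\lambda\sup_{\mathcal G}S(f)\Big)=e^{n\Lambda(f_0)}E_Q\exp\Big(\lambda\sup_{\mathcal G}S(f-f_0)\Big)\le\exp\Big(n\sup_{\mathcal G}\Lambda(f)\Big)E_Qe^{\lambda W}.$$

By Lemma 4.2, the last expectation is at most $\exp(KaM^2\delta_l+K\Gamma/a)$. Fix $a$ so that $Ka\le c_0/8$. Then (4.1) and Markov's inequality give

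$$\tau^+_{\mathcal G}(M)\le\exp\Big(-2M^2-\frac{c_0}2M^2\delta-\frac{c_0}82^l\Gamma+K\Gamma\Big).\tag{4.5}$$

For $l=0$ we have used $M^2\delta_0=\Gamma$.

The logarithm of the number of pieces of $\mathcal F_l$ is at most $Ku\log(e+M^2/\Gamma)$, where $u=v(a/4000)$. If $u=0$, there is at most one piece. Otherwise $\Gamma\ge cu\log(1+M/\sqrt u)$. If $u>M^2$, then $\Gamma\ge cM^2$, and (4.3) is trivial because $\delta\le1/4$. If $1\le u\le M^2$, then $\Gamma\ge cu$, and the logarithm of the number of pieces is at most $K\Gamma$.

Summing (4.5) over the pieces and over $l$, and using $\Gamma\ge\log2$, we get (4.3). Then (4.4) follows from (3.1). □

PROOF OF THEOREM 1.2(a). Let $Q$ be uniform on an $\varepsilon$-shattered set of size $k$. There are $e^{k/8}$ patterns that differ pairwise in at least $k/4$ places, and the corresponding functions are at least $\varepsilon/2$ apart in $L^2(Q)$. So (1.2) gives the profile $v(\varepsilon)=\lfloor8A(4/\varepsilon)^p\rfloor$. Hence $v^*(\varepsilon)\le K(A,p)\varepsilon^{-p}$ and

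$$\Gamma(M)\le K(A,p)\int_0^1\varepsilon^{-p}\log(1+M\varepsilon^{p/2})\,d\varepsilon\le K(A,p)\varphi_p(M),$$

as one sees by splitting the integral at $M^{-2/p}$. Apply (4.3), with $\delta=0$, to $\mathcal F$ and to $\{1-f:f\in\mathcal F\}$. □

For the exact exponent we also need to know that a sufficiently small piece behaves almost like a single function.

**PROPOSITION 4.4.** *Given $D_0<\infty$ and $0<\eta\le1$, there are $\xi>0$ and $M_0$, depending only on $D_0$ and $\eta$, with the following property. Suppose that $M\ge M_0$, that $\mathcal G$ has a profile with $D\le D_0$, and that its diameter in $L^1(P)$ is at most $\rho=\xi M^{-2}\log M$. Then*

$$\tau^+_{\mathcal G}(M)\le M^{-1+\eta}e^{-2M^2}.$$

PROOF. Fix $f_0\in\mathcal G$. Set $Z=\sup_{\mathcal G}S(f-f_0)$, $y=\frac\eta2\log M$ and $b=1+6/\eta$. By (4.2) at the level $M-y/(4M)$,

$$P(S(f_0)\ge M\sqrt n-y/\lambda)\le KM^{-1+\eta/2}e^{-2M^2}.$$

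It remains to bound the probability that $S(f_0)+Z\ge M\sqrt n$ and $\lambda Z>y$. With $Q=Q_{f_0}$, this is at most

$$e^{-4M^2-(b-1)y}E e^{\lambda S(f_0)+b\lambda Z}=M^{-3}e^{-4M^2+n\Lambda(f_0)}E_Qe^{b\lambda Z}.\tag{4.6}$$

Since $|dQ/dP-1|\le K\lambda$, we have $\lambda Z\le\lambda W+KM^2\rho$. Take $\xi\le1$, and use Lemma 4.2 with $r^2=\rho$ and $a=\min(\xi^{-1/2},1/(4\lambda))$. Together with (3.1), this gives, for large $M$,

$$\log E_Qe^{b\lambda Z}\le L(\sqrt\xi+\lambda)\log M,$$

where $L$ depends only on $D_0$ and $\eta$. Choose $\xi$ with $L\sqrt\xi\le1$. For large $M$ we also have

$$L\lambda\log M-c_0M^2\lambda^2\le\frac{(L\log M)^2}{4c_0M^2}\le1 .$$

By (4.1), the quantity (4.6) is then at most $eM^{-2}e^{-2M^2}$. □

## 5. Counting layers

Fix an integer $q\ge2$. Given a function $h$ and a set $C$, called its *base*, define the *layers* $h_0,\dots,h_{q-1}$ by

$$h_j=\langle qh-j\rangle\ \text{ off }C,\qquad h_j=1-\langle q(1-h)-j\rangle\ \text{ on }C.$$

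Then $h=q^{-1}\sum_jh_j$, and $h_j=1_C$ wherever $|h-1_C|\le j/q$. For fixed $C$, the value of $h_j$ is a nondecreasing $q$-Lipschitz function of the value of $h$, which fixes 0 and 1.

**THEOREM 5.1.** *Given a profile $v$, an integer $q\ge2$ and $0<\theta,\eta\le1$, there is $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, and let $\mathcal H$ be a class of profile $v$ with $P(0<h<1)\le\alpha$ on $\mathcal H$. Then one can assign a base to each $h\in\mathcal H$ so that, for each $1\le j<q$, the class $\mathcal H$ splits into at most*

$$\alpha^{-v(j/q)-\eta}$$

*pieces, on each of which the base is constant and the layers $h_j$ have diameter at most $\theta\alpha$ in $L^1(P)$.*

COMMENT. The dimension appears at the exact scale $j/q$, with constant 1, and bases and layers are counted together. Step 1 below is the region-growing argument of [6]. Step 3 is in the spirit of Kleitman and Winston [9]. Step 4 treats the functions as partial classifiers, as in [4].

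PROOF. Set $\ell=\log(1/\alpha)$. We take $\alpha$ as small as needed in terms of $v,q,\theta,\eta$. The letter $A\ge1$ denotes a fixed number, depending only on $v,q,\theta$, large enough for the two applications of Corollary 2.3 below. Distances are in $L^1(P)$ unless stated otherwise.

Let $\mathcal N$ be a maximal subset of $\mathcal H$ whose elements are more than $\theta\alpha/(4q)$ apart. By Corollary 2.3, $|\mathcal N|\le\alpha^{-A}$. It suffices to prove the theorem for $\mathcal N$, with $\theta\alpha/2$ in place of $\theta\alpha$. Each $h\in\mathcal H$ then inherits the base and the pieces of a nearest element of $\mathcal N$.

*Step 1: choice of the bases.* Set $b=\alpha^{-\eta/4}$, $s=\lceil4A/\eta\rceil$ and $\rho_k=\alpha\ell^{2k}$. We divide $\mathcal N$ into clusters in several passes.

At the start of a pass, all points not yet in a cluster are available. Choose an available point $h^\circ$. Since $|\mathcal N|\le b^s$, there is $0\le k<s$ such that the closed ball $B(h^\circ,\rho_{k+1})$ contains at most $b$ times as many available points as $B(h^\circ,\rho_k)$. The available points of the smaller ball form a cluster, with center $h^\circ$ and index $k$. All points of the larger ball then become unavailable for the rest of the pass. We repeat until no point is available.

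Each pass puts at least a fraction $1/b$ of the remaining points into clusters, so there are at most $bA\ell+1$ passes. A *group* consists of the clusters with the same pass and the same index. There are at most $s(bA\ell+1)$ groups.

Give all members of a cluster the base $C=\{h^\circ>1/2\}$. From now on, fix a group of index $k$ and set $\rho=\rho_k$. For a member $h$ of a cluster, put $T(h)=\{h\ne1_C\}$. Then

$$P(T(h))\le\rho+2\alpha\le3\rho.\tag{5.1}$$

The bases $C,C'$ of two different clusters of the group satisfy

$$P(C\triangle C')\ge\rho_{k+1}-\alpha\ge\ell^2\rho/2.\tag{5.2}$$

Fix also $j$, and set $\varepsilon=j/q$. In the cluster with base $C$, choose a maximal subset $\mathcal J_C$ whose layers $h_j$ are more than $\theta\alpha/4$ apart. The cluster splits into $|\mathcal J_C|$ pieces of the required diameter. We must bound $\sum_C|\mathcal J_C|$.

*Step 2: a small set carries few layers.* Put

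$$V(h)=\{|h-1_C|>\varepsilon\}\subset T(h),\qquad\beta=\frac{\theta\alpha}{16},\qquad\omega=\frac\eta{4A},\qquad B=e^A\alpha^{-\eta/4}.$$

We claim that if $P(U)\le\alpha^{1-\omega}$, then at most $B$ elements of $\mathcal J_C$ satisfy $P(V(h)\setminus U)\le\beta$.

Since $h_j=1_C$ off $V(h)$, two such elements satisfy $\int_U|h_j-h_j'|\,dP>\theta\alpha/8$. If $P(U)=0$, there is thus at most one. Otherwise apply Corollary 2.3 to these layers, with $\mu=P(\cdot\,|\,U)$ and with $\alpha'=\min(1,\alpha/P(U))\ge\alpha^\omega$ in place of $\alpha$. Their number is at most $(e/\alpha')^A\le B$.

*Step 3: shadows.* For $\mathcal I\subset\mathcal J_C$ and $r\ge1$, set

$$\Psi_r(\mathcal I)=P^{\otimes r}\Big(\bigcup_{h\in\mathcal I}V(h)^r\Big).$$

Let $\Psi_0(\mathcal I)$ be 1 if $\mathcal I$ is nonempty, and 0 otherwise. With $\mathcal I_x=\{h\in\mathcal I:x\in V(h)\}$, we have $\int\Psi_r(\mathcal I_x)\,dP(x)=\Psi_{r+1}(\mathcal I)$. We show by induction on $R\ge0$ that

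$$|\mathcal I|<\alpha^{-R\omega/2}\quad\Longrightarrow\quad|\mathcal I|\le B\sum_{0\le r<R}\beta^{-r}\Psi_r(\mathcal I).\tag{5.3}$$

This is clear if $\mathcal I$ is empty, which covers $R=0$. For nonempty $\mathcal I$, let $U=\{x:|\mathcal I_x|>\alpha^{\omega/2}|\mathcal I|\}$. By (5.1) and Markov's inequality, $P(U)\le3\rho\alpha^{-\omega/2}\le\alpha^{1-\omega}$. By Step 2,

$$|\mathcal I|\le B+\beta^{-1}\sum_{h\in\mathcal I}P(V(h)\setminus U)=B+\beta^{-1}\int_{\Omega\setminus U}|\mathcal I_x|\,dP(x).$$

For $x\notin U$ the induction hypothesis applies to $\mathcal I_x$, and (5.3) follows. We now fix $R=\lfloor2A/\omega\rfloor+1$, so that (5.3) applies to $\mathcal J_C$.

*Step 4: sampling.* Let $m=\lceil1/\rho\rceil$. Take independent points $Y_1,\dots,Y_m$ of law $P$, and independent fair marks $t_1,\dots,t_m\in\{0,1\}$. Call a pair $(C,I)$, with $I\subset\{1,\dots,m\}$ and $|I|<R$, *visible* if some $h\in\mathcal J_C$ satisfies

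$$Y_i\in V(h)\ \text{ and }\ t_i=1_C(Y_i)\quad(i\in I),\qquad\qquad Y_i\notin T(h)\quad(i\notin I).$$

Let $N_C$ be the number of visible pairs with base $C$. Suppose that $|I|=r$. Conditioning on $(Y_i)_{i\in I}$ and using (5.1), we see that $(C,I)$ is visible with probability at least

$$2^{-r}\Psi_r(\mathcal J_C)(1-3\rho)^m\ge e^{-4}2^{-r}\Psi_r(\mathcal J_C).$$

Since $\binom mr\ge(R\rho)^{-r}$ and $\beta\le\rho$, inequality (5.3) gives

$$|\mathcal J_C|\le e^4B\,(2R\rho/\beta)^R\,EN_C.\tag{5.4}$$

To a visible pair attach the set $J=\{i:Y_i\in C\}\triangle I$. Define the levels $s_i=t_i(1-\varepsilon)$, which do not depend on the pair. A function $h$ witnessing the pair satisfies

$$h(Y_i)\ge s_i+\varepsilon\quad(i\in J),\qquad h(Y_i)\le s_i\quad(i\notin J).$$

For $i\notin I$, this holds because $h(Y_i)=1_C(Y_i)$. For $i\in I$, either $Y_i\notin C$, $s_i=0$ and $h(Y_i)>\varepsilon$, or $Y_i\in C$, $s_i=1-\varepsilon$ and $h(Y_i)<1-\varepsilon$. The sets $J$ therefore form a class of VC dimension at most $v(\varepsilon)$. By the Sauer–Shelah lemma, there are at most $(m+1)^{v(\varepsilon)}$ of them.

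The map $(C,I)\mapsto J$ is one-to-one as soon as any two bases of the group differ at $Y_i$ for at least $2R$ indices $i$. By (5.2) and Chernoff's bound, this fails with probability at most $\alpha^{-2A}e^{-\ell^2/16}\le\alpha^A$. In any case there are at most $|\mathcal N|\le\alpha^{-A}$ visible pairs, since a witness determines its pair. Hence

$$\sum_CEN_C\le(m+1)^{v(\varepsilon)}+1\le(3/\alpha)^{v(\varepsilon)}+1 .$$

Finally, $\rho/\beta\le16\ell^{2s}/\theta$. Summing (5.4) over the clusters and the groups, we bound the number of pieces by $\alpha^{-v(\varepsilon)-\eta/2}$ times a polynomial in $\ell$ that depends only on $v,q,\theta,\eta$. This proves the theorem. □

## 6. The exponent

We prove Theorem 1.1(a). It suffices to bound $\tau^+_{\mathcal F}(M)$ for $M$ large in terms of $v$ and $\eta$, where $\eta\le1$. Fix $q\ge2$ and set

$$\gamma=\frac1{q+2},\qquad D_\gamma=\frac1\gamma\int_0^\gamma v(\varepsilon)\,d\varepsilon .$$

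The profile $v(\gamma\,\cdot)$ has integral $D_\gamma$, and $v(\gamma)\le D_\gamma$. Below, $L$ depends only on $v,\eta,q$.

*Step 1.* Let $\delta=K_2(1+D)M^{-2}\log M$, where $K_2\ge1$ is large enough. By (4.4), the functions with $\delta(f)>\delta$ contribute at most $M^{-1}e^{-2M^2}$. We discard them. For the other functions set

$$f^-=\langle f/\gamma\rangle,\qquad h=\Big\langle\frac{f-\gamma}{q\gamma}\Big\rangle,\qquad f^+=\Big\langle\frac{f-1+\gamma}\gamma\Big\rangle .$$

The functions $h$ have profile $v(q\gamma\,\cdot)$, and $P(0<h<1)\le\alpha:=2\delta/\gamma$. Note that $\alpha\ge M^{-2}$.

Take $\xi$ from Proposition 4.4 with $D_0=D_\gamma$. Choose $\theta\le1$, independent of $M$, so that $\theta\alpha\le\frac12\xi M^{-2}\log M$. For large $M$, Theorem 5.1 assigns bases to the functions $h$, and

$$f=\gamma\,(f^-+f^++h_0+h_1+\dots+h_{q-1}).\tag{6.1}$$

Thus $f$ is an average of $q+2$ functions, drawn from $q+2$ classes that we label $\mathcal G_j$, $-2\le j<q$. For $j\ge0$, the class $\mathcal G_j$ consists of the layers $h_j$.

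*Step 2.* We show that, for $|M'-M|\le1$,

$$\tau^+_{\mathcal G_j}(M')\le LM^{e_j}e^{-2M'^2},\tag{6.2}$$

where $e_j=2v(j\gamma)-1+3\eta$ for $j\ge1$, and $e_j=(K_1+2)(1+D_\gamma)$ for $j\le0$.

For $j\ge1$, the class $\mathcal G_j$ is a union of at most $M^{2v(j\gamma)+2\eta}$ pieces of diameter at most $\theta\alpha$. Each piece has a single base, and hence has profile $v(\gamma\,\cdot)$. So Proposition 4.4 applies to it at the level $M'$.

The classes of the $f^-$ and of the $f^+$ have profile $v(\gamma\,\cdot)$, and (4.4) applies. The class $\mathcal G_0$ is a union of classes of that profile, one for each base. By the case $j=1$ of Theorem 5.1, there are at most $M^{2v(\gamma)+2}$ bases, and we use (4.4) again.

*Step 3.* Set

$$\bar e=\gamma\sum_je_j,\qquad M_j=M+\frac{(e_j-\bar e)\log M}{4M}.$$

The average of the $M_j$ is $M$, and $2M_j^2\ge2M^2+(e_j-\bar e)\log M$. By (6.1) and (6.2), for large $M$,

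$$\tau^+_{\mathcal F}(M)\le M^{-1}e^{-2M^2}+\sum_j\tau^+_{\mathcal G_j}(M_j)\le\big(M^{-1}+LM^{\bar e}\big)e^{-2M^2}.$$

Since $v$ is nonincreasing, $\gamma\sum_{1\le j<q}v(j\gamma)\le D$. Therefore

$$\bar e\le2D-1+3\eta+K\Big(\gamma+\int_0^\gamma v(\varepsilon)\,d\varepsilon\Big).$$

As $D<\infty$, the last term is at most $\eta$ when $q$ is large. Replacing $\eta$ by $\eta/4$ completes the proof. □

## 7. Lower bounds

Given a profile $v$, set $w_k=\sup\{\varepsilon:v(\varepsilon)\ge k\}$, with $\sup\varnothing=0$. Then $v(\varepsilon)=|\{k:w_k\ge\varepsilon\}|$ and $\sum_kw_k=D$. On $\Omega=\{0,1,2,\dots\}$, let $\mathcal F_v$ consist of the functions

$$1_{\{0\}}+\sum_{k\le r}w_k1_{\{i_k\}},\qquad r\ge0,\quad i_1,\dots,i_r\ge1\text{ distinct}.\tag{7.1}$$

An $\varepsilon$-shattered set cannot contain 0, and some function of the class must be at least $\varepsilon$ on all of it. Conversely, any $k$ positive integers are $w_k$-shattered. Hence $v(\mathcal F_v,\varepsilon)=v(\varepsilon)$. For lower bounds in the case of VC dimension 1, compare [14].

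Let $\chi(N)$ be the expected maximum of $N$ independent standard normal variables. Recall that $\chi(N)\sim\sqrt{2\log N}$, and that $\chi(N)\ge c\sqrt{\log N}$ for $N\ge2$.

**LEMMA 7.1.** *Suppose that $P(\{0\})=1/2$. Let $B_1,\dots,B_r$ be disjoint sets of positive integers, where $B_k$ consists of $N_k\ge2$ atoms of mass $m_k$. Let $\mathcal G$ be the class of the functions (7.1) with this $r$ and with $i_k\in B_k$. If $M\ge1$, $0\le y\le M$ and*

$$y\le\sum_{k\le r}w_k\big(\sqrt{m_k}\,\chi(N_k)-2Mm_k\big)-\Big(2\sum_{k\le r}w_k^2m_k\Big)^{1/2},\tag{7.2}$$

*then $\liminf_n\tau_{\mathcal G}(M)\ge(KM)^{-1}\exp(-2(M-y)^2)$.*

PROOF. Let $W$ be Gaussian white noise with intensity $P$. On the finite class $\mathcal G$, the process $S/\sqrt n$ converges in law to $G(f)=W(f)-W(\Omega)Ef$. The variable $Y=G(1_{\{0\}})$ has variance $1/4$. For $i\in B_k$, set

$$G_i=G(1_{\{i\}})+2m_kY=W(\{i\})-2m_kW(\Omega\setminus\{0\}).$$

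These variables are uncorrelated with $Y$, hence independent of it. With $\bar m=\sum_kw_km_k\le1/4$, we have

$$\max_{\mathcal G}G=(1-2\bar m)Y+Z,\qquad Z=\sum_kw_k\max_{i\in B_k}G_i .$$

Here $EZ=\sum_kw_k\sqrt{m_k}\,\chi(N_k)$. Also, $Z$ is a maximum of Gaussian variables of variance at most $\sum_kw_k^2m_k$, so by the Gaussian Poincaré inequality its variance obeys the same bound.

By (7.2) and Chebyshev's inequality, $Z\ge2\bar mM+y$ with probability at least $1/2$. If in addition $Y>M-y$, then $\max_{\mathcal G}G>M$. Independence and the usual lower bound for the normal tail finish the proof. □

PROOF OF THEOREM 1.1(b). Give 0 mass $1/2$. For each $l\ge3$, take $\lfloor e^{\sqrt l}/l^2\rfloor$ atoms of mass $e^{-\sqrt l}$, and put the remaining mass on one further point. This $P$ does not depend on $M$.

If $D=0$, use Lemma 7.1 with $r=0$ and $y=0$. Otherwise fix $r$ such that $D_r=\sum_{k\le r}w_k>\max(d,0)$. As $M\to\infty$, we can choose $l$ so that

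$$m=e^{-\sqrt l}\sim\frac{\log M}{4M^2}.$$

The atoms of mass $m$ provide $r$ disjoint sets of $N=M^{2-o(1)}$ atoms each. Then $\sqrt m\,\chi(N)\sim(\log M)/M$ and $2Mm\sim(\log M)/(2M)$, while the last term of (7.2) is $O(\sqrt{\log M}/M)$. We may thus take $y\sim D_r(\log M)/(2M)$. Lemma 7.1 gives the lower bound $M^{2D_r-1-o(1)}e^{-2M^2}$. □

PROOF OF THEOREM 1.2(b). Take $v(\varepsilon)=\lfloor\varepsilon^{-p}\rfloor$, so that $w_k=k^{-1/p}$. Rudelson and Vershynin ([13], Theorem 1.3) proved the following. If $v(\mathcal F,a\varepsilon)\le\frac12v(\mathcal F,\varepsilon)$ for some $a>1$ and all $\varepsilon>0$, then $\log N(\mathcal F,d_Q,\varepsilon)\le K(a)v(\mathcal F,c\varepsilon)$ for all finitely supported $Q$. This applies to $\mathcal F_v$ with $a=4^{1/p}$, so $\mathcal F_v$ satisfies (1.2).

For $p<1$ we have $D>1$, and the preceding proof with $d=1$ suffices. For $1\le p<2$, take

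$$r=\lfloor M^2\rfloor,\qquad N_k=\lceil2M/\sqrt k\rceil,\qquad m_k=\kappa^2M^{-2}\log N_k,$$

where $\kappa$ is a small universal constant. Since $\sum_kN_km_k\le K\kappa^2\le1/2$, a suitable $P$ exists. Set $\Sigma=\sum_{k\le r}w_k\log N_k$. Then $c(p)\varphi_p(M)\le\Sigma\le KM^2$. For the lower bound, use all $k\le r$ when $p>1$, and the $k\le M$ when $p=1$.

The right side of (7.2) is at least

$$M^{-1}\big((c\kappa-2\kappa^2)\Sigma-\kappa\sqrt{2\Sigma}\big).$$

So for large $M$ we may take $y=c'\Sigma/M\le M$, with $c'>0$ universal. Since $2(M-y)^2\le2M^2-2My$ and $\log M=o(\varphi_p(M))$, the result follows from Lemma 7.1. □

COMMENT. We finally justify the remark on bracketing made after Theorem 1.2. In Lemma 7.1, take $r=\lfloor M^{2p/(2+p)}\rfloor$, $w_k=1$, $N_k=2$ and $m_k=\kappa^2/M^2$ for $k\le r$. The class $\mathcal G$ has $2^r$ elements and lies in one bracket of $L^2(P)$ size at most $\sqrt r/M$. Its bracketing entropy is therefore at most $\varepsilon^{-p}$ for every $\varepsilon$. For large $M$, however, the lemma applies with $y=cr/M$, and gives a factor $\exp(cM^{2p/(2+p)})$.
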